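# How Many Anomalies Should a Training Set Contain? An Exact Law for Rare Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher-student model of anomaly detection of Pezzicoli, Ros, Landes and Baity-Jesi, numerical solutions of the replica equations place the best training fraction of anomalies away from 50%, with no visible pattern. We ask whether a law emerges when anomalies are very rare. Let $\rho_0$ be their natural frequency and $\alpha$ the number of samples per dimension. We prove that, as $\rho_0\to0$, the fraction maximizing the student's overlap with the teacher is
$$\rho^*=\frac12\Big(1-\frac{\log\alpha}{\log(1/\rho_0)}\Big)_++o(1).$$
This holds uniformly in $\alpha\ge1$, at every temperature including zero, and for any fixed class weights. When $\alpha$ is polynomially smaller than $1/\rho_0$, we also obtain the overlap, the learned bias and both error rates in closed form. The proof uses no replicas. It rests on a sharp inequality between the quenched and annealed volumes of a spherical perceptron.

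## 1 INTRODUCTION

Anyone who assembles a training set for an anomaly detector must decide how much of it should be anomalous. Equal shares are customary, although experiments often favor other choices [1]. Pezzicoli et al. [2] proposed a model in which the question is precise. A teacher perceptron declares a Gaussian tail of mass $\rho_0$ anomalous, and a student is drawn from the Gibbs measure of a training set with a chosen anomaly fraction $\rho_{\rm train}$.

Solving the replica-symmetric equations numerically, they find an optimum slightly above $1/2$ at $\alpha=1.1$ and near $0.45$ at $\alpha=8$. They explore frequencies down to $3\cdot10^{-7}$ and leave the dependence on $\rho_0$ and $\alpha$ without a formula. We show that, for rare anomalies, the optimum depends on these parameters only through
$$\gamma=\frac{\log\alpha}{\log(1/\rho_0)}.$$

**Contributions.**

1. **The optimal train imbalance is $(1-\gamma)_+/2$.** Balanced training is asymptotically optimal only when $\gamma\to0$. For $\gamma\ge1$, almost the whole budget should go to normal samples.
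2. **The learning curve is explicit.** For $\gamma<1$ the overlap tends to $2\sqrt\gamma/(1+\gamma)$. We find both error rates with their constants, and the different imbalance that minimizes the test error.
3. **The annealed volume bounds the quenched volume from both sides.** A spherical perceptron with annealed cost $E<1/2$ has quenched cost between $E$ and $-\frac12\log(1-2E)$. Neither bound can be improved.

**Related work.** The closest work is [2], whose model and objective we use. Other high-dimensional studies of imbalance treat mixtures of populations [3, 4]. The infinite-imbalance limits of [5, 6] keep the class distributions fixed, whereas here they change with $\rho_0$. Chaudhuri et al. [7] explain the benefit of subsampling through sample extremes, and our interpretation of the law uses that idea. Mazumdar et al. [8] learn rare Gaussian halfspaces by averaging the minority class.

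Gardner's volume formula was proved for nonnegative margins in [9]. A variational formula for the unplanted spherical perceptron with bounded continuous potentials appears in [10], and [11] treats large negative margins. Chen and El Alaoui [12] determine the typical interpolator for Gaussian mixture and logistic data at $\alpha<1$. They observe that a strong signal makes the overlap and the error vanish together, which is the analogue of our case $\gamma=0$. To our knowledge, none of these works gives the optimal class ratio of the present model.

## 2 FRAMEWORK

### 2.1 Model

**Problem Setting.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. An input $\mathbf S\sim\mathcal N(0,I_N)$ is anomalous if $\mathbf w^0\cdot\mathbf S/\sqrt N+b_0>0$, where $|\mathbf w^0|^2=N$. We write $\kappa=-b_0>0$, so that $\rho_0=\Phi(-\kappa)$.

The training set has $P=\lfloor\alpha N\rfloor$ independent samples. Of these, $\lfloor\rho_{\rm train}P\rfloor$ are conditioned to be anomalous and the rest to be normal.

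A student $(\mathbf w,b)$ with $|\mathbf w|^2=N$ predicts by the same rule. If it misclassifies $n_+$ training anomalies and $n_-$ normal samples, its Gibbs weight is
$$\exp(-\beta_+n_+-\beta_-n_-),\qquad \beta_\pm\in(0,\infty],$$
with $\infty\cdot0=0$. The model of [2] has $\beta_+=\beta_-=1/T$, and unequal values represent class weights. We keep $\beta_\pm$ fixed and set $\lambda_\pm=1-e^{-\beta_\pm}$.

The prior on $\mathbf w$ is uniform. For $b$ we take any positive continuous probability density that does not depend on $N$. The flat measure of [2] is not normalizable at $T>0$, and this replacement leaves its saddle-point equations unchanged.

**Metrics.** The overlap is $R=\mathbf w\cdot\mathbf w^0/N=\cos\theta$. The student misclassifies a fresh anomaly with probability $F_+$ and a fresh normal sample with probability $F_-$. Its test error is $\epsilon_g=\rho_{\rm test}F_++(1-\rho_{\rm test})F_-$. Probabilities and expectations are over both the data and the Gibbs student.

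### 2.2 The Rare Limit

We first let $N\to\infty$ and then $\rho_0\to0$, allowing $\alpha\ge1$ to depend on $\rho_0$. A random quantity *tends to $c$ in the rare limit* if, for every neighborhood of $c$ and all small enough $\rho_0$, it lies in that neighborhood with probability tending to one as $N\to\infty$. We write $X\simeq Y$ when $X/Y$ tends to $1$ in this sense.

## 3 THEORETICAL ANALYSIS

### 3.1 Volume Comparison Approach

At fixed $R$ and $b$, the remaining freedom of the student is a spherical perceptron with a different margin for each sample. The following inequality controls it.

Let $\sigma$ be the uniform probability on the unit sphere of $\mathbb R^n$. Let $\xi_1,\dots,\xi_P$ be independent standard Gaussian vectors, with $P=O(n)$. Take deterministic $\lambda_i\in[0,1]$ and margins $a_i$ that are bounded above uniformly in $i$ and $n$. Define
$$V=\int\prod_i\big(1-\lambda_i\mathbf 1\{\omega\cdot\xi_i<a_i\}\big)\,d\sigma(\omega),\qquad g_i=-\log(1-\lambda_i\Phi(a_i)).$$
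Put $J(E)=-\frac12\log(1-2E)$ for $E<1/2$, and $J(E)=\infty$ otherwise. We write $o_{\mathbb P}(1)$ for terms that vanish in probability as the dimension grows.

**Theorem 1.** *(a) If $\frac1n\sum g_i\to E$, then*
$$-J(E)-o_{\mathbb P}(1)\le\tfrac1n\log V\le-E+o_{\mathbb P}(1).$$

*(b) Suppose that all $\lambda_i=1$, all $a_i>0$, $P\le\delta n$ and $\frac1{2n}\sum a_i^2\to E'$. If $\delta<q<\min\{1,2E'/(1+\sqrt\delta)^2\}$, then with probability tending to one,*
$$\tfrac1n\log V\le\tfrac\delta2\log\tfrac q\delta+\tfrac{1-\delta}2\log\tfrac{1-q}{1-\delta}.$$

As $\delta\to0$, the best bound in (b) tends to $-J(E')$. Since $-\log\Phi(-a)\sim a^2/2$, a few hard constraints with large margins asymptotically attain the lower bound in (a). By Jensen's inequality, many constraints with small $\lambda_i$ asymptotically attain the upper bound. We need both ends of the inequality.

### 3.2 Theoretical Results

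**Optimal train imbalance.** Let $\rho_N^*$ be any maximizer of $\mathbb ER$ over $\rho_{\rm train}\in[0,1]$.

**Theorem 2.** *For all $\beta_\pm\in(0,\infty]$,*
$$\lim_{\rho_0\to0}\ \sup_{\alpha\ge1}\ \limsup_{N\to\infty}\ \Big|\rho_N^*-\frac{(1-\gamma)_+}2\Big|=0.$$

**What the student learns.**

**Theorem 3.** *Suppose that $\gamma$ has a limit in $[0,1)$, also denoted $\gamma$. In the rare limit:*

*(a) For fixed $\rho_{\rm train}=\rho\in(0,1)$,*
$$R\to\frac{2\sqrt\gamma}{1+\gamma},\qquad \frac b{b_0}\to\sqrt\gamma,$$
$$F_+\simeq\frac1{\lambda_+\rho\,\alpha\log(\alpha/\rho_0)},\qquad F_-\simeq\frac1{\lambda_-(1-\rho)\,\alpha\log(1/(\alpha\rho_0))}.$$

*(b) For fixed $\rho_{\rm test}\in(0,1)$, every minimizer of $\mathbb E\epsilon_g$ over $\rho_{\rm train}\in[0,1]$ tends to the value $\rho^\dagger$ given by*
$$\Big(\frac{\rho^\dagger}{1-\rho^\dagger}\Big)^2=\frac{\rho_{\rm test}}{1-\rho_{\rm test}}\cdot\frac{\lambda_-}{\lambda_+}\cdot\frac{1-\gamma}{1+\gamma}.$$

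App. A proves Theorem 1, and Apps. B–D prove Theorems 2 and 3.

**Why fewer anomalies?** The following picture is not used in the proofs. Along the student's direction, normal samples have mean about $0$ and width $1$. Anomalies lie almost on the teacher's hyperplane, so they have mean about $\kappa\cos\theta$ and width $\sin\theta$. Entropy increases $\theta$ until the extremes of the two classes meet:
$$\kappa\cos\theta\approx\sqrt{2\log((1-\rho)\alpha)}+\sin\theta\sqrt{2\log(\rho\alpha)}.$$
Doubling the anomalies is therefore worth $\sin\theta$ times as much as doubling the normal samples. Accordingly, for $\gamma<1$ the theorems give
$$\frac{\rho^*}{1-\rho^*}=\sqrt{1-R^2}.$$
With equal class weights, the optimal odds for balanced accuracy are the square root of these.

## 4 DISCUSSION

**Comparison with the replica numerics.** At $\rho_0=3\cdot10^{-7}$ the law gives $0.43$ for $\alpha=8$ and $0.497$ for $\alpha=1.1$, close to the values reported in [2]. The limit $b/b_0\to\sqrt\gamma$ accounts for the underestimation of the bias seen there. This comparison is only indicative, because we prove no convergence rate. In particular, the law does not describe the optima above $1/2$ found at finite $\rho_0$.

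**Balanced accuracy can hide a poor detector.** For every $\gamma<1$, balanced accuracy tends to one. Yet the precision at $\rho_{\rm test}=\rho_0$ is $\simeq\rho_0/F_-$, which tends to zero. At any fixed $\rho\in(0,1)$, the Gibbs student needs $\alpha\ge\rho_0^{-1+o(1)}$ to reach $R\to1$.

This is a limitation of the Gibbs student, since the data determine the direction much earlier. The mean of the anomalies, studied in [8], has $\tan^2\theta\le1/(\rho\alpha\kappa^2)$ as $N\to\infty$.

**Reweighting and resampling differ.** For $\gamma<1$, a class weight enters the error rates only through $\lambda_\pm\le1$. Its effect saturates, whereas more samples keep reducing the error.

**Size of the effect.** For $\gamma<1$, the choice of $\rho$ changes the error rates at leading order and the overlap only at the next order. When $\alpha\rho_0\to\infty$, App. C.2 gives $\theta\propto1/(1-\rho)$. A balanced set then has twice the angle of one with a small fixed fraction of anomalies, as that fraction tends to zero.

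## 5 CONCLUSION

For rare anomalies, the best training fraction falls linearly in $\log\alpha$, from one half at $\alpha=1$ to zero at $\alpha=1/\rho_0$. Temperature and class weights do not affect it. The rate at which it vanishes for $\gamma\ge1$ remains open.

# Appendix

## A THE VOLUME INEQUALITY

The upper bound in Theorem 1(a) is Markov's inequality, since $\mathbb EV=e^{-\sum g_i}$. For the lower bound we add the constraints one at a time and control overlaps through the remaining volume, a strategy of Talagrand [13].

Assume $E<1/2$, and fix $0<\varepsilon<r_0<1-2E$. Let $\mu$ be any probability measure with $d\mu/d\sigma\le r^{-n/2}$, where $r\in[r_0,1]$. Put $q=1-r+\varepsilon$. All estimates below are uniform in $\mu$ and $r$.

**Large volume forces small overlaps.** We claim that, for some $c>0$ and all large $n$,
$$\pi:=\mu^{\otimes2}(\omega\cdot\omega'>q)\le e^{-cn}.\tag{1}$$
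Draw two groups of $k$ independent points from $\mu$. By two applications of Jensen's inequality, all $k^2$ overlaps between the groups exceed $q$ with probability at least $\pi^{k^2}$. On that event, one group has a mean of norm greater than $\sqrt q$.

Take an $\varepsilon/4$-net of the sphere with at most $(12/\varepsilon)^n$ points. For some $e$ in the net, that group satisfies
$$\tfrac1k\textstyle\sum_j(\omega_j\cdot e)^2\ge(\sqrt q-\varepsilon/4)^2\ge q-\varepsilon/2.$$
Under $\sigma$, the density of $\omega\cdot e$ is at most $\sqrt n(1-x^2)^{(n-3)/2}$. The AM–GM inequality therefore gives
$$\pi^{k^2}\le2\Big(\frac{12}\varepsilon\Big)^nr^{-kn/2}(2\sqrt n)^k\Big(r-\frac\varepsilon2\Big)^{k(n-3)/2}\le e^{o(n)}\Big[\frac{12}\varepsilon\Big(1-\frac\varepsilon2\Big)^{k/2}\Big]^n.$$
A large fixed $k$ proves (1).

**The cost of one constraint.** For a fresh Gaussian vector $\xi$, let $m=\mu(\omega\cdot\xi<a)$ and $X=-\log(1-\lambda m)$. For a standard normal $W$, let
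$$M=\Phi\Big(\frac{a-\sqrt q\,W}{\sqrt{1-q}}\Big).$$
Slepian's inequality says that increasing the correlations of jointly Gaussian standard variables increases the probability that all lie below $a$. Comparing with constant correlation $q$ and using (1), we get, for every $k$,
$$\mathbb Em^k\le\mathbb EM^k+k^2e^{-cn}.\tag{2}$$

We also use Borell's reverse hypercontractive inequality [14], with exponents $0$ and $1-q$. For bounded $f\ge0$ and independent standard normals $W,W'$, it states that
$$\mathbb E_W\log\mathbb E_{W'}f\big(\sqrt q\,W+\sqrt{1-q}\,W'\big)\ge\frac{\log\mathbb Ef(W)^{1-q}}{1-q}.$$
Take $f=1-\lambda\mathbf 1_{(-\infty,a)}$ and use $f^{1-q}\ge f$. With $g=-\log(1-\lambda\Phi(a))$, this gives
$$\mathbb E[-\log(1-\lambda M)]\le\frac g{r-\varepsilon}.$$

Set $K=\lceil\exp(n^{1/4})\rceil$ and truncate the series for $X$ to $X'=\sum_{k\le K^2}(\lambda m)^k/k$. By (2),
$$0\le X'\le1+2\log K,\qquad \mathbb EX'\le\frac g{r-\varepsilon}+K^4e^{-cn}.\tag{3}$$
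If $m\le1-1/K$, then $X-X'\le Ke^{-K}$. The other case has probability at most
$$4\,\mathbb Em^K\le4\big(e^{-\sqrt K}+\mathbb P(1-M<K^{-1/2})+K^2e^{-cn}\big)=o(1/n).$$
Indeed, $a$ is bounded above and $1-q\ge r_0-\varepsilon$, so $1-M<K^{-1/2}$ forces $W<-c'n^{1/8}$.

**Summing the costs.** Let $V_i$ be the volume after $i$ constraints, and let $r_i=V_i^{2/n}$. The normalized measure at that stage has density at most $r_i^{-n/2}$. With $X_i=-\log(V_i/V_{i-1})$, the $i$th constraint decreases $V^{2/n}$ by at most $\frac2nV_{i-1}^{2/n}X_i$.

Sum these decreases over the steps that start with $V^{2/n}\ge r_0$. By the preceding paragraph, replacing $X_i$ by $X_i'$ changes the sum by $o_{\mathbb P}(1)$. Replacing $X_i'$ by its conditional mean changes it by a martingale of variance $O(n^{-1/2})$. By (3), the total decrease is thus at most
$$\frac{2Er_0}{r_0-\varepsilon}+o_{\mathbb P}(1).$$
For small $\varepsilon$ the constant is below $1-r_0$. Since $V^{2/n}$ starts at $1$, it stays above $r_0$ with probability tending to one. Letting $r_0\uparrow1-2E$ proves (a).

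**Proof of (b).** The matrix with rows $\xi_i$ has operator norm at most $\sqrt n(1+\sqrt\delta+o_{\mathbb P}(1))$ [15]. Hence, with probability tending to one, every feasible $\omega$ has squared projection at least $q$ on its row space. For a subspace of dimension $dn$ with $d<q$, the set of such points has measure at most
$$(q/d)^{dn/2}\big((1-q)/(1-d)\big)^{(1-d)n/2}$$
by [16]. This expression increases with $d$, which proves (b). ∎

## B REDUCTION TO TWO ORDER PARAMETERS

Here $\kappa$ and $\alpha$ are fixed, and $\rho_{\rm train}\to\rho\in[0,1]$ as $N\to\infty$, possibly along a subsequence. Put $\alpha_+=\rho\alpha$ and $\alpha_-=(1-\rho)\alpha$.

**Coordinates.** Let $\omega$ be the unit direction of the part of $\mathbf w$ orthogonal to $\mathbf w^0$. Define
$$t=-b,\qquad u=\frac{\kappa\cos\theta-t}{\sin\theta}.$$
Under the prior, $\omega$ is uniform and independent of $(\theta,u)$, and $\theta$ has density proportional to $\sin^{N-2}\theta$.

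A sample of class $\pm$ has teacher field $\kappa\pm v$, where $v\ge0$ has density proportional to $\phi(\kappa\pm v)$. Its orthogonal part $\xi$ is an independent standard Gaussian vector. After changing the sign of $\xi$ for normal samples, an error occurs exactly when
$$\omega\cdot\xi<a_\pm,\qquad a_\pm=\mp u-v\cot\theta.\tag{4}$$
Thus $F_\pm=\mathbb E_v\Phi(a_\pm)$. Define
$$g_\pm(a)=-\log(1-\lambda_\pm\Phi(a)),\qquad e_\pm=\mathbb E_v\,g_\pm(a_\pm),$$
$$U(\theta,u)=\log\sin\theta-\alpha_+e_+-\alpha_-e_-.$$
Both margins increase with $\theta$. The margin $a_+$ decreases with $u$, and $a_-$ increases with $u$. The continuous functions $e_\pm$ and $F_\pm$ inherit these monotonicities.

Let $Z(D)$ be the partition function restricted to $(\theta,u)\in D$, and $Z$ the full one.

**Lemma 4.** *For every Borel set $D$,*
$$\tfrac1N\log Z(D)\le\sup_DU+o_{\mathbb P}(1).\tag{5}$$
*For every $(\theta,u)$ with $0<\theta<\pi/2$,*
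$$\tfrac1N\log Z\ge\log\sin\theta-J(\alpha_+e_++\alpha_-e_-)-o_{\mathbb P}(1).\tag{6}$$
*If $\beta_-<\infty$, then also*
$$\tfrac1N\log Z\ge\log\sin\theta-J(\alpha_+e_+)-\alpha_-\beta_-F_--o_{\mathbb P}(1).\tag{7}$$

*Proof.* Condition on the teacher fields. On a rectangle $[\theta',\theta'']\times[u',u'']$, replace every margin by its smallest value. Markov's inequality and the law of large numbers bound $\frac1N\log Z$ on this rectangle by
$$\max_{[\theta',\theta'']}\log\sin\theta-\alpha_+e_+(\theta',u'')-\alpha_-e_-(\theta',u')+o_{\mathbb P}(1).$$
Given $M$, angles close enough to $0$ or $\pi$ have prior mass below $e^{-MN}$. On the remaining angles, $\min(\alpha_\pm e_\pm,M)$ extends continuously to $u\in[-\infty,\infty]$. A fine finite partition into rectangles, followed by $M\to\infty$, gives (5).

For (6), restrict to a small rectangle around $(\theta,u)$ and replace every margin by its largest value. These margins are bounded above, so Theorem 1(a) applies. Then shrink the rectangle.

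For (7), apply Theorem 1(a) to the anomalies alone, and let $\mu$ be the resulting probability measure on $\omega$. By Jensen's inequality, the normal samples cost at most $\beta_-\sum_i\mu(\omega\cdot\xi_i<a_i)$. Given $\mu$, the summands are independent and bounded, with mean $F_-$. The law of large numbers concludes. ∎

**A global bound.** Let $B(\theta)=\inf_u(F_++F_-)$, which is nondecreasing on $(0,\pi)$. Since $g_\pm\ge\lambda_\pm\Phi$,
$$U\le\log\sin\theta-\lambda_*\alpha B(\theta),\qquad\lambda_*=\min\{\rho\lambda_+,(1-\rho)\lambda_-\}.\tag{8}$$
For $\theta>\pi/2$, the right side is at most its value at $\pi/2$.

For $\theta<\pi/2$, put $k=(\kappa-t\cos\theta)/\sin\theta$. Differentiating the bivariate normal probabilities in the variables $(\theta,t)$ gives
$$\partial_t(F_++F_-)=\phi(t)\Big(\frac{\Phi(-k)}{\rho_0}-\frac{\Phi(k)}{1-\rho_0}\Big),\qquad\partial_\theta(F_++F_-)=\frac{\phi(t)\phi(k)}{\rho_0(1-\rho_0)}.$$
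The minimum in $t$ is at $k=\kappa$, that is, at
$$t=H(\theta):=\frac{\kappa\cos\theta}{1+\sin\theta}.$$
Consequently,
$$B'(\theta)=\frac{\phi(\kappa)\,\phi(H(\theta))}{\rho_0(1-\rho_0)}\ge\kappa\,\phi(H(\theta)).\tag{9}$$
Since $H'=-\kappa/(1+\sin\theta)$, the function $B$ is convex on $(0,\pi/2]$.

## C THE RARE LIMIT

From now on, $o(1)$, $O(\cdot)$ and $\sim$ refer to $\kappa\to\infty$. Recall that $\log(1/\rho_0)\sim\kappa^2/2$.

**Proposition 5.** *Every sequence $(\kappa,\alpha)$ with $\kappa\to\infty$ and $\alpha\ge1$ has a subsequence with the following properties. The limit $s=\lim(1-\gamma)_+/(1+\gamma)$ exists. There are a strictly increasing rescaling $x=x_\kappa(\theta)$ and a function $x_*$ on $(0,1)$ such that, whenever $\rho_{\rm train}$ converges as $N\to\infty$ and its limit tends to $\rho$ as $\kappa\to\infty$:*

*(i) if $0<\rho<1$, then $x\to x_*(\rho)$ in the rare limit;*

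*(ii) if $\rho=1$, or if $\rho=0$ and $s>0$, then $x\to+\infty$ in the rare limit.*

*If $s>0$, then $x_*(\rho)=-\log(1-\rho)-s\log\rho+\text{const}$. If $s=0$, then $x_*$ is strictly increasing.*

We use the following principle throughout. If the bound (5) for a set is strictly smaller than a lower bound (6) or (7), then the Gibbs mass of that set vanishes as $N\to\infty$.

We first estimate the cost of the anomalies. As $\kappa,u\to\infty$, uniformly in $\theta\in(0,\pi/2]$,
$$e_+\sim\lambda_+F_+,\qquad F_+\sim\frac{\phi(u)}u\cdot\frac\kappa{\kappa+u\cot\theta}.\tag{10}$$
The first relation holds because $a_+\le-u$. For the second, the density of $v$ is $(1+o(1))\kappa e^{-\kappa v-v^2/2}$. Also $\Phi(-u-h)/\Phi(-u)\le e^{-uh}$ for $h\ge0$, with asymptotic equality when $uh$ is bounded. Rescale $v$ by $\kappa+u\cot\theta$ and apply dominated convergence.

Now define $\theta_0\in(0,\pi/2)$ as the unique solution of
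$$\alpha\kappa\,\phi(H(\theta_0))=\cot\theta_0.\tag{11}$$
Pass to a subsequence on which $\theta_0$ converges and $\kappa\theta_0$ has a limit in $[0,\infty]$.

### C.1 The case $\lim\kappa\theta_0>0$

**Scales.** Put $s_0=\sin\theta_0$ and $u_0=H(\theta_0)$. Equation (11) becomes
$$\frac{\alpha\phi(u_0)}{u_0}=\eta,\qquad\eta:=\frac{\cot\theta_0}{\kappa u_0}=\frac{1+s_0}{s_0\kappa^2}.$$
Here $\kappa^{-2}\le\eta=O(1/\kappa)$. Hence $u_0\to\infty$ and $u_0^2/2=\log\alpha+O(\log\kappa)$. It follows that
$$\frac{1-s_0}{1+s_0}=\frac{u_0^2}{\kappa^2}=\gamma+o(1),\qquad s_0\to s.\tag{12}$$

Introduce coordinates $(x,z)$ by
$$\theta=\theta_0+\frac x{\kappa u_0},\qquad u=u_0+\frac{z+\log s_0}{u_0}.$$
Unless stated otherwise, estimates are uniform for bounded $(x,z)$.

Both $\kappa u_0s_0$ and $\kappa u_0\cos\theta_0\ge u_0^2$ diverge. Thus $\sin\theta\sim s_0$ and $\cos\theta\sim\cos\theta_0$, and the value of $x$ at $\theta=\pi/2$ tends to infinity. Also $u-u_0\to0$: if $s=0$, this follows from $u_0\sim\kappa$ and $|\log s_0|=O(\log\kappa)$.

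At $(\theta_0,u_0)$ we have $t=u_0$ and $\partial_\theta t=-\kappa s_0-u_0\cos\theta_0=-\kappa$. With $0\log0=0$, Taylor expansion gives
$$t=u_0-\frac{x+sz+s\log s+o(1)}{u_0}.$$
Together with (10), and with $0^0=1$, this yields
$$\alpha F_+\sim\eta e^{-z},\qquad\alpha\Phi(-t)\sim\eta s^se^{x+sz}.\tag{13}$$

**The cost of normal samples.** Let $X$ and $Y$ be the student and teacher fields of an unconditioned input. Put $a=(Y\cos\theta-t)/\sin\theta$ and $\chi=g_-/\Phi$. Then $\mathbb P(X>t\mid Y)=\Phi(a)$, and $Y<\kappa$ is equivalent to $a<u$. Therefore
$$(1-\rho_0)e_-=\Phi(-t)\,\mathbb E[\chi(a)\mathbf 1\{a<u\}\mid X>t].$$

Given $X>t$, write $X=t+\Delta/t$. The variable $\Delta$ is stochastically dominated by a standard exponential and converges to one in law. With an independent standard normal $W$,
$$a=-t\sin\theta+\frac{\Delta\cos^2\theta}{t\sin\theta}+W\cos\theta.$$
The product $t\sin\theta\sim u_0s_0$ tends to $\infty$ if $s>0$, and to $\lim\kappa\theta_0\in(0,\infty]$ if $s=0$.

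The function $\chi$ is continuous, tends to $\lambda_-$ at $-\infty$, and satisfies $\lambda_-\le\chi(a)\le C(1+\max(a,0)^2)$. Uniform integrability now gives
$$e_-\sim\psi\,\Phi(-t),\qquad F_-\sim\Phi(-t),\tag{14}$$
where the second relation is the same computation with $\chi=1$. The constant $\psi\in(0,\infty)$ does not depend on $x$, $z$ or $\rho$. It equals $\lambda_-$ if $s>0$.

**The limiting problem.** By concavity, $\log(\sin\theta/s_0)\le\eta x$ for all $\theta$. For bounded $x$, the difference is $o(\eta)$. Hence $\hat U=(U-\log s_0)/\eta$ converges locally uniformly to
$$f(x,z)=x-\rho\lambda_+e^{-z}-(1-\rho)\psi s^se^{x+sz}.$$
Since $\eta\to0$ and $J(E)\sim E$ as $E\to0$, the lower bound (6), rescaled in the same way, has the same limit.

In case (ii), $\sup f=\infty$. As $\hat U\le x$ everywhere, each set $\{x\le M\}$ has vanishing mass. This proves (ii).

Let $0<\rho<1$. Then $\sup_zf(x,z)$ has the unique maximizer
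$$x_*(\rho)=-\log((1-\rho)\psi)-s\log(\rho\lambda_+).$$
If $s>0$, then $f$ itself has a unique maximizer, characterized by
$$\rho\lambda_+e^{-z}=s,\qquad(1-\rho)\lambda_-s^se^{x+sz}=1.\tag{15}$$

It remains to control unbounded $x$ and $z$.

- Very negative $x$ is excluded by $\hat U\le x$.
- By (9), $\alpha B/\eta$ is nonnegative and convex in $x$ for $\theta\le\pi/2$. Its derivative is at least $\phi(H(\theta))/\phi(u_0)$, which tends to $e^{x/(1+s)}$. For some fixed $x_1$, (8) therefore gives $\hat U\le x-2(x-x_1)$ when $x\ge x_1$ and $\theta\le\pi/2$. This excludes large $x$, and the remark after (8) excludes $\theta>\pi/2$.
- For bounded $x$ and $z\le-M$, monotonicity gives $\hat U\le x-\rho\lambda_+e^M+o(1)$. This region is excluded for large $M$.
- For bounded $x$ and $z\ge M$, monotonicity gives $\hat U\le x-(1-\rho)\psi s^se^{x+sM}+o(1)$. If $s>0$, this region is excluded for large $M$. If $s=0$, the bound equals $\sup_zf(x,z)+o(1)$.

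Thus $x\to x_*(\rho)$. When $s>0$, the pair $(x,z)$ tends to the solution of (15).

### C.2 The case $\kappa\theta_0\to0$

Since $(\kappa^2-H(\theta)^2)/2=\kappa^2\sin\theta/(1+\sin\theta)$, equation (11) implies
$$\alpha\phi(\kappa)\ge e^{-o(\kappa)}.\tag{16}$$
In particular $\liminf\gamma\ge1$, so $s=0$.

**The cost of normal samples.** As $a\to\infty$, we have $g_-(a)\sim d\,a^p$. Here $(p,d)=(0,\beta_-)$ if $\beta_-<\infty$, and $(p,d)=(2,\frac12)$ otherwise. Define
$$A=d\,\alpha\kappa^{p-1}\phi(\kappa),\qquad\Psi(\zeta)=\zeta\int_0^1(1-w)^pe^{\zeta w}dw=p!\sum_{j\ge1}\frac{\zeta^j}{(j+p)!}.$$
These formulas show that
$$e^{\zeta/2}/24\le\Psi(\zeta)/\zeta\le\Psi'(\zeta)\le e^\zeta.\tag{17}$$
We claim that, uniformly for $\theta=o(1/\kappa)$ and $|u-\kappa|\le1$,
$$\alpha e_-\sim A\Psi(\kappa^2\theta).\tag{18}$$

With $\tau=\tan\theta$, a change of variables gives
$$(1-\rho_0)e_-=\tau\int_{-\infty}^ug_-(a)\,\phi(\kappa-\tau(u-a))\,da.$$
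The last factor is at most $\phi(\kappa)e^{\kappa\tau(u-a)}$, with asymptotic equality on $[0,u]$. The integral of $g_-(a)e^{-\kappa\tau a}$ over $(-\infty,M]$ stays bounded for each fixed $M$, while its integral over $[0,u]$ diverges. We may therefore replace $g_-(a)$ by $d\,a^p\mathbf 1\{a>0\}$. Substituting $a=u(1-w)$ and using $\kappa\tau u=\kappa^2\theta+o(1)$ proves (18).

The same argument applies with $g_-$ replaced by $\Phi$ or $\mathbf 1\{a>0\}$, taking $(p,d)=(0,1)$. It also applies to $\frac12\max(a,0)^2$, taking $(p,d)=(2,\frac12)$.

For the anomalies, (10) and (17) give, on the same range of $\theta$,
$$\alpha e_+(\theta,\kappa\pm1)=A\Psi(\kappa^2\theta)\,e^{\mp\kappa+o(\kappa)}.\tag{19}$$

**The limiting problem.** Let $\zeta_1$ solve $A\zeta_1\Psi'(\zeta_1)=1$. By (16) and (17), $\zeta_1=o(\kappa)$. Pass to a subsequence with $\zeta_1\to\bar\zeta\in[0,\infty]$. Set $\eta=1/\zeta_1$ if $\bar\zeta=\infty$, and $\eta=1$ otherwise. Define
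$$\theta_1=\frac{\zeta_1}{\kappa^2},\qquad\theta=\theta_1e^{\eta x},\qquad G_\kappa(x)=\frac{A\Psi(\zeta_1e^{\eta x})}\eta,\qquad\hat U=\frac{U-\log\sin\theta_1}\eta.$$

The functions $G_\kappa$ are positive, increasing and convex, with $G_\kappa'(0)=1$. They converge locally uniformly to
$$G(x)=\begin{cases}e^x,&\bar\zeta\in\{0,\infty\},\\ \Psi(\bar\zeta e^x)/(\bar\zeta\Psi'(\bar\zeta)),&\text{otherwise}.\end{cases}$$
For $\bar\zeta=\infty$ this uses $\Psi\sim\Psi'\sim p!\,e^\zeta\zeta^{-p}$. Moreover, $\log(\sin\theta/\sin\theta_1)=\eta(x+o(1))$ uniformly for $\theta=o(1/\kappa)$.

Call the case $\bar\zeta<\infty$, $\beta_-=\infty$ the *hard case*. Let $J_*=J$ in the hard case, and $J_*(E)=E$ otherwise. Set
$$f(x)=x-J_*((1-\rho)G(x)).$$
For $\rho<1$, its unique maximizer $x_*(\rho)$ solves
$$(1-\rho)\,G'(x)\,J_*'((1-\rho)G(x))=1.$$
The left side increases strictly in $x$, from $0$ to $\infty$, and decreases strictly in $\rho$. Thus $x_*$ is strictly increasing. If $\alpha\rho_0\to\infty$, then $\bar\zeta=0$ and $e^{x_*}\propto1/(1-\rho)$.

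**Lower bound.** Take $u=\kappa+1$, so that $\alpha e_+=o(\eta)$ by (19). If $\eta\to0$, or in the hard case, use (6). In the remaining case use (7) and $\beta_-F_-\sim e_-$. Each time, the rescaled lower bound tends to $f(x)$ wherever $f$ is finite.

For $\rho=1$ we have $\sup f=\infty$, while $\hat U\le M+o(1)$ on $\{x\le M\}$. This proves (ii).

**Upper bound.** Let $0<\rho<1$. Choose $\zeta_2$ with $\zeta_1+\log\kappa\ll\zeta_2\ll\kappa$, and put $\theta_2=\zeta_2/\kappa^2$. There are three regions.

*Region $\theta\ge\theta_2$.* For $\theta\le\pi/2$, convexity of $B$, (9) and $A\ge e^{-\zeta_1}/\zeta_1$ give
$$\alpha B(\theta)\ge\tfrac12\alpha\theta B'(\theta_2/2)\ge\tfrac12\alpha\theta\kappa\phi(\kappa)e^{\zeta_2/3}\ge e^{\zeta_2/4}\,\theta/\theta_1.$$
The entropy gain is at most $\log(\theta/\theta_1)$. By (8) and the remark after it, $\hat U\to-\infty$ uniformly in this region.

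*Region $\theta\le\theta_2$, $u\le\kappa-1$.* Monotonicity and (19) give $\hat U\le x-e^{\kappa/2}G_\kappa(x)+o(1)$. Here $G_\kappa(x)\ge x$, and $G_\kappa$ is bounded away from zero on each half-line $x\ge-M$. So again $\hat U\to-\infty$ uniformly.

*Region $\theta\le\theta_2$, $u\ge\kappa-1$.* Monotonicity and (18) give
$$\hat U\le x-(1-\rho-o(1))G_\kappa(x)+o(1).$$
These concave bounds converge locally uniformly to a function that tends to $-\infty$ at both ends. They therefore confine $x$ to a compact interval. Outside the hard case the limit is $f$, and (i) follows.

In the hard case, cover that interval by short intervals $[x',x'+\varepsilon]$. A student of positive weight with $x$ in such an interval satisfies the normal constraints (4) at $(x',\kappa-1)$. Keep only those with positive margin. By the variants of (18), after $N\to\infty$ their number per dimension is $\delta=O(\kappa^{-2})$, and they have
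$$E'=(1-\rho)G(x')+o(1).$$
Theorem 1(b) then bounds the rescaled contribution of the interval by $f(x')+\varepsilon+o(1)$. When $f(x')=-\infty$, the bound tends to $-\infty$. Taking $\varepsilon$ small proves (i), and completes the proof of Proposition 5. ∎

## D THE OPTIMAL TRAIN IMBALANCE

**Proof of Theorem 2.** Suppose the theorem fails. Then there is a sequence $(\kappa,\alpha)$ with $\kappa\to\infty$, and for each term a subsequential limit of $\rho_N^*$, at distance at least $\varepsilon$ from $(1-\gamma)_+/2$. Pass to a subsequence on which Proposition 5 holds and these limits tend to some $\rho$. Since $(1-\gamma)_+/2\to s/(1+s)$, we have $\rho\ne s/(1+s)$.

Set $x_*(\rho)=\infty$ in case (ii) of the proposition. If $s>0$, the unique minimizer of $x_*$ is $s/(1+s)$. If $s=0$, then $\rho>0$ and $x_*$ is strictly increasing. In both cases some fixed $\rho'\in(0,1)$ has $x_*(\rho')<x_*(\rho)$.

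Choose $x_*(\rho')<x'<x''<x_*(\rho)$. Fix a large $\kappa$ in the subsequence, and let $\theta'<\theta''$ be the corresponding angles. As $N\to\infty$ along the chosen subsequence, training at $\rho'$ gives $\theta<\theta'$ with probability tending to one. Training at $\rho_N^*$ gives $\theta>\theta''$ with probability tending to one. Hence
$$\limsup_N\mathbb E_{\rho_N^*}R\le\cos\theta''<\cos\theta'\le\liminf_N\mathbb E_{\rho'}R.$$
This contradicts the optimality of $\rho_N^*$. ∎

**Proof of Theorem 3.** Since $\gamma<1$, every subsequence falls under App. C.1 with $s=(1-\gamma)/(1+\gamma)>0$. By (12),
$$R\to\sqrt{1-s^2}=\frac{2\sqrt\gamma}{1+\gamma},\qquad\frac b{b_0}=\frac t\kappa\to\sqrt\gamma.$$
Equations (13)–(15) give
$$\lambda_+\rho\,\alpha F_+\simeq s\eta\sim\frac1{(1+\gamma)\log(1/\rho_0)},\qquad\lambda_-(1-\rho)\,\alpha F_-\simeq\eta\sim\frac1{(1-\gamma)\log(1/\rho_0)}.$$
This proves (a).

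For (b), note that $\epsilon_g\le1$ and that $N\to\infty$ is taken first, so events of vanishing probability do not affect $\mathbb E\epsilon_g$. If the training fraction tends to $\rho\in(0,1)$, then
$$\frac\alpha\eta\,\mathbb E\epsilon_g\to\frac{s\,\rho_{\rm test}}{\lambda_+\rho}+\frac{1-\rho_{\rm test}}{\lambda_-(1-\rho)}.$$
If it tends to $0$ or $1$, then $x\to\infty$. The slope bound in App. C.1 gives $\alpha B/\eta\to\infty$, and $\epsilon_g\ge\min(\rho_{\rm test},1-\rho_{\rm test})B$, so the left side diverges.

The right side has the unique minimizer $\rho^\dagger$. The subsequence argument used for Theorem 2 now proves (b). ∎
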